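\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsthm,amsmath,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\bf Laws of robustness for average smoothness\\ and arbitrary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
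\maketitle

\begin{abstract}
The law of robustness of \citet{BS} says that a model with $p$ polynomially bounded parameters that fits $n$ noisy examples in dimension $d$ has Lipschitz constant $\widetilde\Omega(\sqrt{nd/p})$. This leaves two ways out: the model could be smooth on average, or it could use large weights. We determine what each of them achieves. Under the hypotheses of Bubeck and Sellke, the local slope is this large at typical test points, so their law holds for average smoothness. For ReLU networks of depth $H$ with \emph{arbitrary} real weights, the slope is $\widetilde\Omega(\sqrt{nd/(pH)})$ at a constant fraction of the training points. For two-layer networks with $k$ neurons, arbitrary weights and \emph{arbitrary} continuous activations, the Lipschitz constant is $\widetilde\Omega(\sqrt{n/k})$. This proves the conjecture of \citet{BLN} up to the square root of a logarithm. Combining the two ways out does succeed: $O(n+d)$ exponentially large weights suffice to interpolate with constant average slope at test points. The proofs rely on entropy bounds that do not depend on the size of the weights.
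\end{abstract}

\section{Introduction}

A recurring question in learning theory is how large a model must be in order to fit its data smoothly. \citet{BLN} conjectured that a two-layer network with $k$ neurons that interpolates $n$ randomly labeled points of the sphere has Lipschitz constant $\Omega(\sqrt{n/k})$, whatever its weights. \citet{BS} proved a law of this kind for general models. If the covariates are concentrated like a $d$-dimensional Gaussian, then fitting below the noise level with $p$ parameters of polynomial size forces a Lipschitz constant $\widetilde\Omega(\sqrt{nd/p})$. Smooth interpolation thus takes about $d$ parameters per example, which they proposed as a reason for overparameterization.

The Lipschitz constant, however, is witnessed by a single pair of points, which may lie where data never falls. \citet{AGK} and \citet{HKK} measure smoothness instead by the mean of the local slope $\sup_y|f(x)-f(y)|/\rho(x,y)^\beta$ over the distribution of $x$. They show that this mean controls generalization, and that it can be arbitrarily smaller than the worst-case constant. It is also closer to what robustness means, namely that typical inputs have no adversarial perturbation. If a small model could interpolate while being smooth on average, the law of robustness would say little about robustness. The concern is a real one, since Bubeck and Sellke observe that no such law holds for the mean squared gradient.

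The bound on the weights is a second limitation, and it is why their theorem does not give the conjecture. They show that some bound is needed for a three-layer network with a specially constructed activation, and they raise the question of a similar example with ReLU units.

\paragraph{Our contributions.}
We address both limitations. In this summary the amount of overfitting is a constant, and $p\ge n$.

\begin{itemize}[leftmargin=*]
\item \textbf{A law at test points (Theorem~\ref{thm:test}).} Under the hypotheses of Bubeck and Sellke, the average $\beta$-H\"older smoothness of an overfitting model is $\widetilde\Omega((nd/p)^{\beta/2})$. For Gaussian covariates, $99\%$ of the test points have an adversarial perturbation of length $\widetilde O(\sqrt{p/(nd)})$.

\item \textbf{A law for arbitrary weights (Theorem~\ref{thm:train}).} Every overfitting ReLU network of depth $H$ has slope $\widetilde\Omega(\sqrt{nd/(pH)})$ at a constant fraction of its training points, with no restriction on the weights. In particular, there is no ReLU counterexample of bounded depth. We also obtain a lower bound on the size needed for adversarial training on random data.

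\item \textbf{The two-layer conjecture (Theorem~\ref{thm:ridge}).} We prove the conjecture of Bubeck, Li and Nagaraj up to a factor $\sqrt{\log(nd)}$, for all continuous activations at once. Each neuron may have its own activation, chosen after seeing the data.

\item \textbf{Tightness and a separation (Section~\ref{sec:examples}).} The first law is tight up to constants in terms of the number of bits of the model. At bounded depth, the second is tight up to logarithms in terms of the number of parameters. The two cannot be merged: with large weights, $O(n+d)$ parameters give constant average smoothness at test points.
\end{itemize}

\subsection{Related work.}

\citet{AGK} and \citet{HKK,HKK2} study the number of examples needed to learn a function that is smooth on average. Our question is the size of the model needed to express one. We take from \citet{HKK} both the H\"older form of the definition and the strategy of replacing empirical covers by brackets that are fixed before the sample is drawn.

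The law of robustness has been studied without concentration by \citet{WHZ}, and for the gradient at a test point in two specific kernel models by \citet{BKM}. We understand that a recent preprint of \citet{Shmalo} removes the weight bound for two-layer networks with piecewise linear activations, and we claim no novelty for the Lipschitz bound in that case. We know of no earlier law for the average slope of general models, for deeper networks with unrestricted weights, or for two-layer networks with unrestricted weights and activations. \citet{Gao} bound the VC dimension of classes that robustly interpolate \emph{every} well-separated data set, whereas our data is random. The observation that concentration places most points near any set of non-negligible measure underlies the adversarial examples of \citet{Gilmer} and \citet{MDM}, and we use it too.

Distribution-free brackets for halfspaces are due to \citet{BKMS}, and \citet{HRS} extend them to classes that embed linearly. Partition theorems for semialgebraic sets, such as that of \citet{TY}, treat the dimension as a constant, while we need a nearly linear dependence on the number of parameters. \citet{ZK} bound Euclidean covering numbers of polynomial images, while we need the supremum norm. We therefore prove the two entropy estimates that we use. Their proofs draw on the normalization of \citet{Forster}, the rank argument of \citet{Alon}, the layer-by-layer analysis of \citet{BMM}, and the link between slow growth and localization of polynomial reproducing kernels \citep{BLS}.

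\section{Preliminaries.}\label{sec:prelim}

\paragraph{Setting.}
Let $(\Omega,\rho)$ be a separable metric space. The sample $S=(X_i,Y_i)_{i=1}^n$ consists of independent copies of $(X,Y)\in\Omega\times[0,1]$. We write $\mu$ for the law of $X$ and $\mu_n$ for the empirical measure of the $X_i$. The noise level is $\sigma^2=\E[\mathrm{Var}(Y\mid X)]$. A function $f$ \emph{overfits by $\eps$} if
\[
L_S(f):=\frac1n\sum_{i=1}^n(f(X_i)-Y_i)^2\le\sigma^2-\eps~.
\]
For example, a function that interpolates fair coin labels overfits by $1/4$. Except in Section~\ref{sec:ridge}, functions take values in $[0,1]$. This loses nothing, as clipping increases neither the loss nor any slope. The letters $c,C$ denote positive absolute constants whose values may change.

\paragraph{Concentration.}
A probability measure is \emph{$\kappa$-concentrated} if $\E e^{\lambda(h-\E h)}\le e^{\lambda^2/(2\kappa)}$ for every $1$-Lipschitz $h$ and every $\lambda\in\R$. Up to constants, this is the isoperimetry assumption of \citet{BS}. It holds with $\kappa=d$ for $N(0,I_d/d)$ and with $\kappa=d-2$ for the uniform measure on $\Sph$ \citep{Ledoux}. For a $1$-Lipschitz $h$ and a closed set $A$ of measure at least $\gamma$, it implies
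\begin{equation}\label{eq:conc}
\E|h-\E h|\le\kappa^{-1/2},\qquad \E\rho(X,A)\le\sqrt{2\log(1/\gamma)/\kappa}~.
\end{equation}
Like Bubeck and Sellke, we allow mixtures. \emph{Throughout the paper}, $\mu=\sum_{j=1}^m\pi_j\mu_j$ with each $\mu_j$ being $\kappa$-concentrated, $\eps,\delta\in(0,1/2)$, and
\begin{equation}\label{eq:n}
n\ge C\,\frac{m+\log(1/\delta)}{\eps^2}
\end{equation}
for a large enough $C$.

\paragraph{Networks.}
An \emph{architecture} has $p$ real parameters $\theta$ and $U$ units arranged in $H$ layers. Each unit applies its activation to an affine function of the input and of units in earlier layers. The coefficients of these affine functions are constants or coordinates of $\theta$, and may be shared between units. The activations are continuous and piecewise polynomial, with at most $s\ge1$ breakpoints and degree at most $q\ge1$. For ReLU, $s=q=1$. The last layer has one unit, and $f_\theta$ is its value clipped to $[0,1]$.

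\paragraph{Bracketing.}
An \emph{$a$-bracket} is a set $[l,u]=\{f:l\le f\le u\}$, where $l\le u$ are measurable functions into $[0,1]$ with $\E_\mu(u-l)\le a$. We say that $\Fcal$ has \emph{$(a,B)$-heavy brackets} if every finitely supported probability measure on $\Fcal$ gives mass at least $e^{-B}$ to some $a$-bracket. This holds whenever $e^B$ such brackets cover $\Fcal$, and it passes to subclasses.

\subsection{Average smoothness.}

For $\beta\in(0,1]$ and a probability measure $\nu$ on $\Omega$, the local slope and its strong and weak means \citep{HKK} are
\[
\Lambda^\beta_f(x)=\sup_{y\ne x}\frac{|f(x)-f(y)|}{\rho(x,y)^\beta},\qquad
\overline\Lambda^\beta_f(\nu)=\E_\nu\Lambda^\beta_f,\qquad
\widetilde\Lambda^\beta_f(\nu)=\sup_{t>0}t\,\nu(\Lambda^\beta_f\ge t)~.
\]
The weak mean is at most the strong mean, which is at most the H\"older constant. A lower bound on $\widetilde\Lambda$ therefore applies to all three. Since a large slope could come from a negligible change in value, we will prove something stronger.

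\begin{definition}
A point $x$ is \emph{$(a,r)$-unstable} for $f$ if some $y\in\Omega$ satisfies
\[
|f(y)-f(x)|>a\left(1+\frac{\rho(x,y)}r\right).
\]
Otherwise it is \emph{$(a,r)$-stable}.
\end{definition}

At an unstable point, a perturbation of length less than $r/a$ changes the output by more than $a$. Also, $\Lambda_f^\beta(x)>ar^{-\beta}$ for every $\beta$, because $1+t\ge t^\beta$.

\section{A law at test points}

We begin with models of bounded description length. No assumption is made on their form.

\begin{theorem}\label{thm:test}
Suppose that $\Fcal$ has an $\frac{\eps}{200}$-cover of size at most $e^B$ in the supremum norm. Let $\gamma\in(0,1)$ and
\[
r=\sqrt{\frac{1+B/n+\log(1/\gamma)}{\kappa}}~.
\]
With probability at least $1-\delta$, the following holds for every $f\in\Fcal$ that overfits by $\eps$. There are components $\mu_j$ of total weight at least $2\eps$, under each of which all but a $\gamma$ fraction of the points are $(\frac\eps{100},r)$-unstable for $f$. In particular, if $m=1$, this is true of all but a $\gamma$ fraction of the points under $\mu$.
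\end{theorem}

\begin{corollary}[Bounded weights]
Let $\Fcal=\{f_\theta:\theta\in\R^p,\ \norm\theta\le W\}$, where $\norm{f_\theta-f_{\theta'}}_\infty\le W'\norm{\theta-\theta'}$. With probability at least $1-\delta$, every $f\in\Fcal$ that overfits by $\eps$ satisfies, for all $\beta\in(0,1]$,
\[
\widetilde\Lambda_f^\beta(\mu)\ge c\,\eps^2\left(\frac{n\kappa}{n+p\log(2+WW'/\eps)}\right)^{\beta/2}.
\]
If $m=1$, the factor $\eps^2$ can be replaced by $\eps$.
\end{corollary}

The corollary follows by taking $\gamma=1/2$ and a net of the parameter ball. Its hypothesis is that of \citet{BS}. The additional $n$ in the denominator plays no role in the overparameterized range $p\ge n$.

We prove Theorem~\ref{thm:test} in Section~\ref{pf:test}. The point is that a stable point constrains $f$ on the whole space, unlike a point with a small gradient. If the stable points have measure $\gamma$, then concentration places most of the sample near them. This forces $f$ to be almost constant on the examples from that component, and a constant cannot fit their noise.

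\section{A law for arbitrary weights}

Networks with unrestricted weights generally have no finite cover in the supremum norm. Their VC dimension does not help either, as it exceeds $n$ in the range of interest. We show that brackets of constant width are enough, provided the slope is averaged over the training points.

\begin{proposition}\label{prop:brackettolaw}
Let $\Fcal$ be a countable class of continuous functions with $(\frac\eps{100},B)$-heavy brackets, and let $r=\sqrt{(n+B)/(n\kappa)}$. With probability at least $1-\delta$, every $f\in\Fcal$ that overfits by $\eps$ is $(\frac\eps{100},r)$-unstable at $X_i$ for at least $\eps n/2$ indices $i$.
\end{proposition}

\begin{proposition}\label{prop:heavy}
For every architecture, every input distribution and every $a\in(0,1/2]$, the class $\{f_\theta:\theta\in\R^p\}$ has $(a,B)$-heavy brackets with $B=CpH\log(pUsq^H/a)$.
\end{proposition}

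Together they give the following law.

\begin{theorem}\label{thm:train}
Let $\Omega\subset\R^d$ carry the metric of any norm. Fix an architecture, and put
\[
B=CpH\log(pUsq^H/\eps),\qquad r=\sqrt{\frac{n+B}{n\kappa}}~.
\]
With probability at least $1-\delta$, for every $\theta\in\R^p$ such that $f_\theta$ overfits by $\eps$, at least $\eps n/4$ of the training points are $(\frac\eps{400},r)$-unstable for $f_\theta$. Consequently, for all $\beta\in(0,1]$,
\[
\widetilde\Lambda^\beta_{f_\theta}(\mu_n)\ge c\,\eps^2\left(\frac{n\kappa}{n+B}\right)^{\beta/2}
\qquad\text{and}\qquad
\Lip(f_\theta)\ge c\,\eps\sqrt{\frac{n\kappa}{n+B}}~.
\]
\end{theorem}

\begin{remark}[Typical case]
For a ReLU network with $U\le p$ and $p\ge n$ that interpolates fair coin labels on Gaussian or spherical data, the empirical average slope is $\Omega\big(\sqrt{nd/(pH\log p)}\big)$.
\end{remark}

Since the weights are free, the theorem also applies to classifiers, with no assumption on the size of their margin.

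\begin{corollary}[Adversarial training]
In the setting of Theorem~\ref{thm:train}, let $Y\in\{0,1\}$ and $\eps=\sigma^2>0$. With probability at least $1-\delta$, the following holds for all $\theta$ and $R$. If, for every $i$, the unclipped output has the sign of $2Y_i-1$ throughout the closed ball of radius $R$ around $X_i$ in $\R^d$, then
\[
n+pH\log(pUsq^H/\sigma^2)\ge c\,\sigma^4R^2\,n\kappa~.
\]
\end{corollary}

Indeed, append a unit that multiplies the output by a large parameter. After clipping, the new network equals $Y_i$ on the $i$-th ball. It overfits by $\sigma^2$, so it has an unstable training point, and this forces $R<400r/\sigma^2$.

The proofs appear in Sections~\ref{pf:brackettolaw} to~\ref{pf:train}. For Proposition~\ref{prop:brackettolaw}, we replace the two ends of a bracket by their Lipschitz envelopes. These still enclose $f$ at each of its stable points. They do not depend on the sample, so their empirical means concentrate at a rate governed by $n\kappa$, which pays for an entropy far above $n$. For Proposition~\ref{prop:heavy}, we map parameter space to a sphere using polynomials of high degree. The zero set of a polynomial of low degree is mapped into a subspace of small relative dimension. After a linear normalization, most parameters are far from that subspace, and so have a large neighborhood on which the polynomial keeps its sign.

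\section{Arbitrary activations}\label{sec:ridge}

With one hidden layer, the activation can be left unrestricted as well. Let $\mathcal R_k$ be the class of all functions
\[
f(x)=\sum_{j=1}^kg_j(\ip{w_j,x}),\qquad w_j\in\Sph,\quad g_j:[-1,1]\to\R\ \text{ continuous}~.
\]
It contains every two-layer network with $k$ neurons and a continuous activation.

\begin{theorem}\label{thm:ridge}
Let $\mu$ be uniform on $\Omega=\Sph$, with $d\ge3$. With probability at least $1-\delta$, every $f\in\mathcal R_k$ that overfits by $\eps$ has Lipschitz constant on the sphere
\[
\Lip(f)\ge c\,\eps\sqrt{\frac n{k\log(nd/\delta)}}~.
\]
\end{theorem}

For fair coin labels and exact interpolation, this is the conjecture of \citet{BLN} apart from the logarithm. No relation between $n$, $d$ and $k$ is assumed. The three-layer example of \citet{BS} shows that the activation cannot be left free at greater depth.

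There are two obstacles. The class has infinitely many parameters, and a Lipschitz sum may consist of enormous terms that nearly cancel. The next result handles the second obstacle. It needs a bound on the function only, and none on its parameters.

\begin{proposition}\label{prop:poly}
Let $(P_x)_{x\in\Omega}$ be any family of polynomials on $\R^p$ of degree at most $D\ge1$, and let $\eta\in(0,1/2]$. Among the functions $x\mapsto P_x(\theta)$, $\theta\in\R^p$, whose supremum norm is at most $1$, every set with pairwise supremum distances greater than $\eta$ has at most $(pD/\eta)^{Cp}$ elements.
\end{proposition}

For the first obstacle, we split $f$ into frequency bands by averaging on the sphere, which preserves the directions $w_j$. The band of degree $Nd$ has $O(kNd)$ parameters, and its fluctuations are sub-Gaussian at scale $\Lip(f)/(N\sqrt d)$. By Proposition~\ref{prop:poly}, its correlation with the noise is then about $\Lip(f)\sqrt{k/(Nn)}$, which is summable over dyadic $N$. The details are in Sections~\ref{pf:poly} and~\ref{pf:ridge}.

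\section{Illustrative examples}\label{sec:examples}

In this section $\mu=N(0,I_d/d)$ on Euclidean $\R^d$, and $b$ is an integer with $40\log(nd)\le b\le d$. The first example is a ReLU version of the sum of bumps used by \citet{BS}.

\begin{claim}\label{cl:bumps}
With probability at least $1-1/n$, some ReLU network of depth $3$ with $O(nb)$ parameters interpolates the sample and has Lipschitz constant at most $4\sqrt{d/b}$.
\end{claim}

Hence Theorem~\ref{thm:train} is tight up to a logarithmic factor at bounded depth. The second example uses as many bits, up to a logarithm, and far fewer parameters.

\begin{claim}\label{cl:orthants}
With probability at least $1-3/n$, some ReLU network $f$ of depth $4$ with $O(n+b)$ parameters interpolates the sample and satisfies $\overline\Lambda_f^\beta(\mu)\le5(d/b)^{\beta/2}$ for all $\beta\in(0,1]$. It belongs to a fixed class that has, for every $\eta\le1/2$, an $\eta$-cover in the supremum norm of size at most $(2^b/\eta)^n$.
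\end{claim}

For this class and constant $\eps$, Theorem~\ref{thm:test} gives the lower bound $c(d/b)^{\beta/2}$, so it is tight up to a constant. Now take $b=d\le n$. The network has $O(n)$ parameters and average slope at most $5$ under $\mu$. By Theorem~\ref{thm:train}, every network with the same architecture that interpolates fair coin labels has average slope $\Omega(\sqrt{d/\log n})$ under $\mu_n$. In this sense, smoothness at test points is paid for in bits, and smoothness at training points is paid for in parameters. Both claims are proved in Section~\ref{pf:examples}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:test}}\label{pf:test}

We first record two facts that will also serve for Proposition~\ref{prop:brackettolaw}. Put $a=\eps/100$. Attach to each example its component $J_i\in[m]$, so that $\Pr[J=j]=\pi_j$, the law of $X$ given $J=j$ is $\mu_j$, and $J$ is independent of $Y$ given $X$. For $t=0,1,2$ let
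\[
\Delta_{j,t}=\frac1n\sum_i\one[J_i=j]Y_i^t-\E\big[\one[J=j]Y^t\big]~,
\]
and let $\Ecal$ be the event that $\sum_j|\Delta_{j,t}|\le a$ for all three values of $t$. Each sum is a maximum, over $2^m$ choices of signs, of the deviation of an average of variables in $[-1,1]$. By Hoeffding's inequality and \eqref{eq:n}, $\Ecal$ fails with probability at most $3\cdot2^me^{-na^2/2}\le\delta/2$.

\begin{lemma}\label{lem:const}
Suppose that $\Ecal$ holds and $f$ overfits by $\eps$. If $I\subset[m]$, $G\subset[n]$ and $c_1,\dots,c_m\in\R$ satisfy $\frac1n\sum_{i\in G:\,J_i\in I}|f(X_i)-c_{J_i}|\le11a$, then
\[
\frac14\sum_{j\notin I}\pi_j+\frac{n-|G|}n\ge\frac\eps2~.
\]
\end{lemma}

\begin{proof}
By clipping, assume $c_j\in[0,1]$. Expanding the square and using $\Ecal$, and then $\mathrm{Var}(Y\mid X)\le1/4$, gives
\[
\frac1n\sum_{i:\,J_i\in I}(c_{J_i}-Y_i)^2\ge\E\big[\one[J\in I](c_J-Y)^2\big]-4a\ge\sigma^2-\frac14\sum_{j\notin I}\pi_j-4a~.
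\]
Each summand on the left exceeds $(f(X_i)-Y_i)^2$ by at most $\min\{1,2|f(X_i)-c_{J_i}|\}$. So the left side is at most $\sigma^2-\eps+22a+(n-|G|)/n$. Finally, $\eps-26a\ge\eps/2$.
\end{proof}

For the second fact, fix $\phi:[m]\times\Omega\to\R$ with each $\phi(j,\cdot)$ being $(3a/r)$-Lipschitz, and write $\bar\phi(j)=\E_{\mu_j}\phi(j,\cdot)$. Conditioning on $J_1,\dots,J_n$ and applying the Chernoff bound yields
\begin{equation}\label{eq:dev}
\Pr\Big[\frac1n\sum_i\big(\phi(J_i,X_i)-\bar\phi(J_i)\big)>5a\Big]\le e^{-25n\kappa r^2/18}\le e^{-n-B}~,
\end{equation}
whenever $n\kappa r^2\ge n+B$.

We now prove the theorem. For each function $h$ in the cover, let
\[
A_h=\{x:\ |h(y)-h(x)|\le a(2+\rho(x,y)/r)\ \text{ for all }y\},\qquad I_h=\{j:\mu_j(\overline{A_h})>\gamma\}~,
\]
where the bar denotes closure. If $\norm{f-h}_\infty\le a/2$, then $A_h$ contains every $(a,r)$-stable point of $f$. It therefore suffices to show that $\sum_{j\notin I_h}\pi_j\ge2\eps$ when such an $f$ overfits. We may assume $A_h\ne\emptyset$.

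The function $\tilde h(y)=\inf_{x\in A_h}\{h(x)+a\rho(x,y)/r\}$ is $(a/r)$-Lipschitz, and the definition of $A_h$ gives
\[
h(y)-2a\le\tilde h(y)\le h(y)+2a+\frac{2a}r\rho(y,A_h)~.
\]
Put $c_j=\E_{\mu_j}\tilde h$ and
\[
\phi_h(j,y)=\one[j\in I_h]\Big(|\tilde h(y)-c_j|+\frac{2a}r\rho(y,A_h)\Big)~.
\]
This function is $(3a/r)$-Lipschitz in $y$. By \eqref{eq:conc} and Cauchy--Schwarz,
\[
\bar\phi_h(j)\le\frac a{r\sqrt\kappa}\Big(1+2\sqrt{2\log(1/\gamma)}\Big)\le\frac{3a\sqrt{1+\log(1/\gamma)}}{r\sqrt\kappa}\le3a~.
\]
By \eqref{eq:dev} and a union bound, with probability at least $1-e^{-n}\ge1-\delta/2$ we have $\frac1n\sum_i\phi_h(J_i,X_i)\le8a$ for all $h$. On this event, every $f$ within $a/2$ of $h$ satisfies
\[
\frac1n\sum_{i:\,J_i\in I_h}|f(X_i)-c_{J_i}|\le\frac a2+2a+8a\le11a~.
\]
If $\Ecal$ holds as well and $f$ overfits, Lemma~\ref{lem:const} with $G=[n]$ finishes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:brackettolaw}}\label{pf:brackettolaw}

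Keep $a$, $J_i$ and $\Ecal$ as above. Call $f$ a \emph{violator} if it overfits by $\eps$ and has fewer than $\eps n/2$ unstable training points. Fix a finite ordered subclass of $\Fcal$, and let $\Vcal$ be the event that $\Ecal$ holds and this subclass contains a violator. We show that $\Pr[\Vcal]\le e^{-n}$. The proposition follows by exhausting $\Fcal$ with finite subclasses.

Assume $\Pr[\Vcal]>0$, and on $\Vcal$ let $\hat f$ be the first violator. Apply the heavy bracket property to the law of $\hat f$ given $\Vcal$. We obtain a deterministic $a$-bracket $[l,u]$ with
\begin{equation}\label{eq:heavy}
\Pr[\Vcal]\le e^B\Pr\big[\Vcal\text{ and }\hat f\in[l,u]\big]~.
\end{equation}
Define the envelopes
\[
u^*(x)=\inf_y\Big\{u(y)+a+\frac ar\rho(x,y)\Big\},\qquad l^*(x)=\sup_y\Big\{l(y)-a-\frac ar\rho(x,y)\Big\}~.
\]
They are $(a/r)$-Lipschitz, and taking $y=x$ shows $u^*-l^*\le u-l+2a$. If $f\in[l,u]$ is stable at $x$, then $l^*(x)\le f(x)\le u^*(x)$. With $c_j=\E_{\mu_j}l^*$, every such $f$ and $x$ thus satisfy
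\[
|f(x)-c_j|\le\phi(j,x):=(u^*(x)-l^*(x))_++|l^*(x)-c_j|~.
\]
The function $\phi$ is nonnegative and $(3a/r)$-Lipschitz in $x$. By \eqref{eq:conc}, $\bar\phi(j)\le\E_{\mu_j}(u-l)+3a$. Therefore, on $\Ecal$,
\[
\frac1n\sum_i\bar\phi(J_i)\le\E_\mu(u-l)+\sum_j|\Delta_{j,0}|+3a\le5a~.
\]
Suppose that $\Vcal$ holds and $\hat f\in[l,u]$. Take $I=[m]$, and let $G$ index the stable training points of $\hat f$. The conclusion of Lemma~\ref{lem:const} fails, so its hypothesis fails too, and $\frac1n\sum_i\phi(J_i,X_i)>11a$. The event in \eqref{eq:dev} has then occurred. Hence \eqref{eq:heavy} gives $\Pr[\Vcal]\le e^Be^{-n-B}$.\qed

\subsection{Proof of Proposition~\ref{prop:heavy}}

Let $V_K$ be the space of polynomials on $\R^p$ of degree at most $K$. Its dimension is $\binom{K+p}p$.

\begin{lemma}\label{lem:rank}
Let $F:\R^p\to\R^M$ have coordinates in $V_K$, with $K\ge1$. Suppose that $F(\theta_1),\dots,F(\theta_N)$ are nonzero, and that the unit vectors $v_i=F(\theta_i)/\norm{F(\theta_i)}$ satisfy $|\ip{v_i,v_j}|\le1/2$ for $i\ne j$. Then $N\le(11K)^{2p}$.
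\end{lemma}

\begin{proof}
Let $t=\lceil\log_2N\rceil$. The matrix $(\ip{v_i,v_j}^t)_{i,j}$ is strictly diagonally dominant, so it has rank $N$. After rescaling the columns, its $i$-th row lists the values of the polynomial $\ip{v_i,F}^t\in V_{Kt}$ at the points $\theta_j$. Thus $N\le\binom{Kt+p}p\le(e(1+Kt/p))^p$. With $y=(\log N)/p$ we have $t/p\le2y+1$, so $e^y\le2eK(y+1)\le4eKe^{y/2}$. This gives $e^y\le(11K)^2$.
\end{proof}

We use two published results. The first is Forster's theorem \citep{Forster}. If $z_1,\dots,z_N\in\R^M$, with $N\ge M$, and any $M$ of them are linearly independent, then there is an invertible matrix $A$ such that the vectors $v_i=Az_i/\norm{Az_i}$ satisfy $\frac1N\sum_iv_iv_i^\top=I/M$. The second is that for $R\in V_{2K}$, the set $\{R>0\}$ has at most $(4K+1)^{p+1}$ connected components. This is the bound of \citet{Milnor} applied to $\{(\theta,y):yR(\theta)=1\}$.

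\begin{lemma}\label{lem:cell}
Let $\nu$ be a finitely supported probability measure on $\R^p$, let $P$ be a random element of $V_D$ with $D\ge1$, and let $\eta\in(0,1/2]$. There is a set $W\subset\mathrm{supp}\,\nu$ with $\nu(W)\ge(pD/\eta)^{-Cp}$ such that, with probability at least $1-\eta$, the indicator $\one[P>0]$ is constant on $W$.
\end{lemma}

\begin{proof}
Let $K=\lceil16pD/\eta\rceil$ and $M=\dim V_K$. There are finitely many candidates for $W$, so by approximation we may assume that $\nu$ has rational weights. Then $\nu$ is uniform on a list $\theta_1,\dots,\theta_N$, with repetitions, and we may take $N\ge M$.

\emph{General position.} For a fixed $P$ and all small enough $\tau>0$, the following holds for every $i$: on the ball of radius $\tau^2$ around $\theta_i$, the polynomial $P-\tau$ is positive if $P(\theta_i)>0$ and negative otherwise. Fix $\tau$ so that this event has probability at least $1-\eta/2$. Let $Q=P-\tau$ on the event and $Q=1$ off it, so that $Q$ is never the zero polynomial. Choose a point $\theta_i'$ in the $i$-th ball so that any $M$ of the evaluation functionals on $V_K$ are linearly independent. A generic choice works, since each relevant determinant is a nonzero polynomial in the points. By Forster's theorem, there is a basis $F=(F_1,\dots,F_M)$ of $V_K$ such that $v=F/\norm F$ and $v_i=v(\theta_i')$ satisfy
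\begin{equation}\label{eq:iso}
\frac1N\sum_iv_iv_i^\top=\frac IM~.
\end{equation}
The vector $F$ vanishes nowhere, because $1\in V_K$.

\emph{Zero sets lie in small subspaces.} The subspace $E_Q=\{z\in\R^M:\ip{z,F}\in Q\cdot V_{K-D}\}$ satisfies
\[
\frac{\dim E_Q}M=\prod_{t=1}^p\frac{K-D+t}{K+t}\ge1-\frac{pD}K\ge1-\frac\eta{16}~.
\]
If $Q(\theta)=0$, then $v(\theta)\in E_Q^\perp$. Let $\Pi_Q$ be the orthogonal projection onto $E_Q^\perp$. By \eqref{eq:iso}, $\frac1N\sum_i\norm{\Pi_Qv_i}^2\le\eta/16$ for every $Q$. So at least half of the indices are \emph{good}, meaning that $\E\norm{\Pi_Qv_i}^2\le\eta/8$.

\emph{A heavy connected set.} Take a maximal set of good indices with pairwise $|\ip{v_i,v_j}|\le1/2$. By Lemma~\ref{lem:rank} it has at most $(11K)^{2p}$ members. By maximality, one of them, say $i$, is such that
\[
\Gamma=\{\theta:|\ip{v(\theta),v_i}|>1/2\}=\{4\ip{F,v_i}^2-\norm F^2>0\}
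\]
contains at least a $\frac12(11K)^{-2p}$ fraction of the points $\theta_j'$. Let $\Gamma_0$ be the connected component of $\Gamma$ that contains the most of them, and let $W=\{\theta_j:\theta_j'\in\Gamma_0\}$. Then $\nu(W)\ge\frac12(11K)^{-2p}(4K+1)^{-p-1}$, as required.

If $Q$ takes both signs on $\Gamma_0$, it vanishes at some $\theta\in\Gamma_0$, and so $\norm{\Pi_Qv_i}\ge|\ip{v(\theta),v_i}|>1/2$. Since $i$ is good, Markov's inequality bounds the probability of this by $\eta/2$. Adding the probability $\eta/2$ lost in the choice of $\tau$ completes the proof.
\end{proof}

To prove the proposition, let $\nu$ be a finitely supported measure on parameters. Put $D=Hq^H$ and $\eta=a/((H+1)Us)$. We may assume that each activation has exactly $s$ breakpoints. The piece used by a unit with pre-activation $z$ is determined by the indicators $\one[z-t>0]$, where $t$ ranges over its breakpoints. Fix an input, and freeze the pieces used in the layers below $h$. By induction, each pre-activation in layer $h$ is then a polynomial in $\theta$ of degree at most $hq^{h-1}$. If all pieces are frozen, the unclipped output has degree at most $D$.

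We construct nonempty sets $\mathrm{supp}\,\nu=W_0\supset W_1\supset\dots\supset W_{H+1}$. Let $X\sim\mu$, and let $Z$ be uniform on $(0,1)$ and independent of $X$. At step $h$, pick any $\theta_h\in W_{h-1}$ and freeze the layers below $h$ as they are at $(\theta_h,X)$. For $h\le H$, the \emph{tests} of step $h$ are the at most $Us$ resulting polynomials $z-t$ of layer $h$. For $h=H+1$, the only test is the frozen output minus $Z$. Obtain $W_h$ by applying Lemma~\ref{lem:cell} to $\nu(\cdot\mid W_{h-1})$ and a uniformly chosen test.

With probability at least $1-(H+1)Us\eta=1-a$, every test $P$ of every step $h$ has $\one[P>0]$ constant on $W_h$. On this event, all parameters in $W_h$ use the same pieces in layers $1,\dots,h$. Indeed, if this holds for $h-1$, the frozen polynomials equal the true pre-activations throughout $W_{h-1}$, and so the tests determine the pieces of layer $h$. The last test then shows that $\one[f_\theta(X)>Z]$ is constant over $\theta\in W_{H+1}$.

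Let $l$ and $u$ be the pointwise minimum and maximum of $f_\theta$ over $W_{H+1}$. We have shown that $\E_\mu(u-l)=\Pr[l(X)\le Z<u(X)]\le a$. Moreover, $\nu(W_{H+1})\ge(pD/\eta)^{-Cp(H+1)}$, which gives the stated $B$ since $H\le U$.\qed

\subsection{Proof of Theorem~\ref{thm:train}}\label{pf:train}

Put $a=\eps/200$. Apply Propositions~\ref{prop:brackettolaw} and~\ref{prop:heavy}, with $\eps/2$ in place of $\eps$, to the networks with rational parameters. Suppose that $f_\theta$ overfits by $\eps$. By continuity, there is a rational $\theta'$ with $|f_{\theta'}-f_\theta|\le a/4$ at all points within distance $r/a$ of the sample. Then $f_{\theta'}$ overfits by $\eps/2$, so it has at least $\eps n/4$ training points that are $(a,r)$-unstable. A witness $y$ for such a point $X_i$ lies within $r/a$ of it. Hence
\[
|f_\theta(y)-f_\theta(X_i)|>a\Big(1+\frac{\rho(X_i,y)}r\Big)-\frac a2\ge\frac a2\Big(1+\frac{\rho(X_i,y)}r\Big)~.
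\]
The two displayed bounds follow because the $\beta$-slope at these points exceeds $\frac a2r^{-\beta}$.\qed

\subsection{Proof of Proposition~\ref{prop:poly}}\label{pf:poly}

Let $\Theta$ be a set of $N\ge2$ parameters whose functions are bounded by $1$ and pairwise more than $\eta$ apart. We work in $\ell_2(\Theta)$, with standard basis $(e_\theta)$. Let $\Pi_j$ be the orthogonal projection onto the restrictions to $\Theta$ of the polynomials in $V_{jD}$. These spaces increase with $j$ and contain the constants. So $\norm{\Pi_je_\theta}^2$ is nondecreasing in $j$ and lies in $[1/N,1]$.

Let $j_0=\lceil64\eta^{-2}\log N\rceil$. For each $\theta$, the nonnegative numbers $\log(\norm{\Pi_{j+1}e_\theta}^2/\norm{\Pi_je_\theta}^2)$, $1\le j\le j_0$, sum to at most $\log N$. Thus there is a $j\le j_0$ for which their average over $\theta$ is at most $\eta^2/64$. Fix this $j$ and write $z_\theta=\Pi_je_\theta$. By Markov's inequality, at least half of the parameters have $\norm{\Pi_{j+1}e_\theta}^2\le e^{\eta^2/32}\norm{z_\theta}^2\le(1+\eta^2/16)\norm{z_\theta}^2$. By orthogonality, these satisfy
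\begin{equation}\label{eq:slow}
\norm{\Pi_{j+1}e_\theta-z_\theta}\le\frac\eta4\norm{z_\theta}~.
\end{equation}

Let $\theta\ne\theta'$ both satisfy \eqref{eq:slow}, and choose $P=P_x$ with $|P(\theta)-P(\theta')|>\eta$. The pointwise product $Pz_{\theta'}$ lies in the range of $\Pi_{j+1}$, so
\[
P(\theta)\ip{z_\theta,z_{\theta'}}=P(\theta)z_{\theta'}(\theta)=\ip{Pz_{\theta'},e_\theta}=\ip{Pz_{\theta'},\Pi_{j+1}e_\theta}~.
\]
Since $|P|\le1$ on $\Theta$, \eqref{eq:slow} shows that the right side is within $\frac\eta4\norm{z_\theta}\norm{z_{\theta'}}$ of $\ip{Pz_{\theta'},z_\theta}$. The latter is symmetric in $\theta$ and $\theta'$. Exchanging their roles and subtracting gives
\[
|P(\theta)-P(\theta')|\cdot|\ip{z_\theta,z_{\theta'}}|\le\frac\eta2\norm{z_\theta}\norm{z_{\theta'}}~.
\]
Hence the normalized vectors have inner product at most $1/2$ in absolute value.

Choose $F_1,\dots,F_M\in V_{jD}$ whose restrictions form an orthonormal basis of the range of $\Pi_j$. In this basis $z_\theta$ has coordinates $F(\theta)$. Lemma~\ref{lem:rank} now gives $N/2\le(11j_0D)^{2p}$. Finally, $\log N\le4pN^{1/(4p)}$ implies $j_0\le Cp\eta^{-2}N^{1/(4p)}$. Therefore $\sqrt N\le2(CpD/\eta^2)^{2p}$.\qed

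\subsection{Proof of Theorem~\ref{thm:ridge}}\label{pf:ridge}

We write $\norm\cdot_{\psi_2}$ for the sub-Gaussian norm, taken under $\mu$ for functions on the sphere; see \citet{Vershynin} for its standard properties. The next lemma combines a Jackson kernel, in the spirit of \citet{NS}, with the rotation argument of Maurey and Pisier \citep{Pisier}.

\begin{lemma}\label{lem:smooth}
For each integer $N\ge1$ there is an averaging operator $T_N$ on $C(\Sph)$, with $T_1f=\E_\mu f$, that has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It maps $g(\ip{w,\cdot})$ to a polynomial in $\ip{w,\cdot}$ of degree less than $Nd$.
\item If $f$ is $1$-Lipschitz, then $\norm{f-T_Nf}_\infty\le15/N$ and $\norm{f-T_Nf}_{\psi_2}\le C/(N\sqrt d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The kernel $K_N(\alpha)=\big(\sin(N\alpha/2)/\sin(\alpha/2)\big)^{2d}$ is a polynomial in $\cos\alpha$ of degree $d(N-1)$. Let $T_Nf(x)$ be the average of $f(y)$ under $\mu$, weighted by $K_N$ of the angle between $x$ and $y$. This is a polynomial in $x$ of degree at most $d(N-1)$. For $f=g(\ip{w,\cdot})$, it is invariant under the orthogonal maps that fix $w$. It is then a polynomial in $\ip{w,x}$ and $\norm x^2$, which proves (i).

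Equivalently, $T_Nf(x)=\E f(x\cos\alpha+V\sin\alpha)$. Here $V$ is a uniform unit vector orthogonal to $x$, and $\alpha\in[0,\pi]$ is independent with density proportional to $K_N(\alpha)\sin^{d-2}\alpha$. We claim that $\E\alpha\le15/N$. This is clear for $N=1$. For $N\ge2$ and $\alpha\le\pi/N$, we have $K_N(\alpha)\ge(2N/\pi)^{2d}$ and $\sin\alpha\ge2\alpha/\pi$. So the normalizing constant is at least $\frac\pi{4d}(8/\pi^2)^dN^{d+1}$. Since $K_N(\alpha)\le(\pi/\alpha)^{2d}$ everywhere,
\[
\int_0^\pi\one[\alpha>14/N]\,\alpha K_N(\alpha)\sin^{d-2}\alpha\,d\alpha\le\frac{\pi^{2d}}d\Big(\frac N{14}\Big)^d.
\]
Thus $\E\alpha\le\frac{14}N+\frac4{\pi N}(\pi^4/112)^d\le\frac{15}N$, as $d\ge3$. This gives the first bound in (ii).

For the second bound, we may assume by approximation that $f$ is smooth, with spherical gradient of norm at most $1$. Let $(X,V)$ be a uniformly distributed orthonormal pair. Then so is $(X_t,V_t)=(X\cos t+V\sin t,\,V\cos t-X\sin t)$, for every $t$. For fixed $\alpha$,
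\[
f(X_\alpha)-f(X)=\int_0^\alpha\ip{\nabla f(X_t),V_t}\,dt~.
\]
Given $X_t$, the vector $V_t$ is uniform on the unit sphere of a $(d-1)$-dimensional space. So the integrand has sub-Gaussian norm at most $C/\sqrt d$, and the integral has norm at most $C\alpha/\sqrt d$. Averaging over $V$ and $\alpha$, Jensen's inequality and the triangle inequality give $\norm{f-T_Nf}_{\psi_2}\le C\,\E\alpha/\sqrt d$.
\end{proof}

Let $f^*(x)=\E[Y\mid X=x]$ and $\xi_i=Y_i-f^*(X_i)$. Let $\Gcal$ consist of the $1$-Lipschitz members of $\mathcal R_k$ with mean zero. These are bounded by $2$. We show that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:chain}
\sup_{f\in\Gcal}\frac1n\sum_i\xi_if(X_i)\le C\omega,\qquad\text{where }\ \omega=\sqrt{\frac{k\log(nd/\delta)}n}~.
\end{equation}
This is trivial for $k>n$, so let $k\le n$. Put $\ell=\lceil\log_2n\rceil$. For $f\in\Gcal$ and $1\le j\le\ell$, let $f_j=T_{2^j}f-T_{2^{j-1}}f$. By Lemma~\ref{lem:smooth},
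\[
\Big\|f-\sum_{j\le\ell}f_j\Big\|_\infty\le\frac{15}n,\qquad\norm{f_j}_\infty\le4,\qquad\norm{f_j}_{\psi_2}\le\frac{C2^{-j}}{\sqrt d}~.
\]
Also, $f_j$ is a sum of $k$ univariate polynomials of degree less than $2^jd$, each composed with a linear form. For each $x$, the value $f_j(x)$ is a polynomial of degree at most $2^jd$ in the directions and the coefficients, which together make at most $2^{j+1}kd$ parameters. By Proposition~\ref{prop:poly}, applied to $f_j/4$, the class $\{f_j:f\in\Gcal\}$ has a $\frac1n$-net in the supremum norm that consists of members of the class and has size at most $\exp(C2^jkd\log(nd))$.

For a member $h$ of this net, the variables $\xi_ih(X_i)$ are independent and centered, with sub-Gaussian norm at most $C2^{-j}/\sqrt d$. By a union bound, with probability at least $1-\delta/(2\ell)$ every member satisfies
\[
\frac1n\sum_i\xi_ih(X_i)\le\frac{C2^{-j}}{\sqrt d}\sqrt{\frac{2^jkd\log(nd)+\log(2\ell/\delta)}n}\le C2^{-j/2}\omega~.
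\]
Summing over $j$, and adding the approximation errors $(\ell+15)/n\le C\omega$, proves \eqref{eq:chain}.

Now let $t=\sqrt{2\log(6/\delta)/n}$, so that $t\le C\omega$, and $t\le\eps/10$ by \eqref{eq:n}. By Hoeffding's inequality, with probability at least $1-\delta/2$,
\[
\Big|\frac1n\sum_i\xi_i\Big|\le t\qquad\text{and}\qquad\frac1n\sum_i\big(Y_i^2-f^*(X_i)^2\big)\ge\sigma^2-t~.
\]
Suppose that $f\in\mathcal R_k$ overfits by $\eps$ and has finite Lipschitz constant $L$. The identity $(f-Y)^2=(f-f^*)^2+Y^2-(f^*)^2-2\xi f$ gives $\frac2n\sum_i\xi_if(X_i)\ge\eps-t$. Some $i$ has $|f(X_i)-Y_i|\le1$, so $|\E_\mu f|\le2+2L$. Since $f-\E_\mu f\in L\cdot\Gcal$, \eqref{eq:chain} yields
\[
\eps-t\le2(2+2L)t+CL\omega~.
\]
Hence $\eps/2\le CL\omega$, which is the theorem.\qed

\subsection{Proofs from Section~\ref{sec:examples}}\label{pf:examples}

\paragraph{Proof of Claim~\ref{cl:bumps}.}
Take
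\[
f(x)=\sum_{i=1}^n\Big(Y_i-\frac{4\sqrt d}b\sum_{j\le b}|x_j-X_{ij}|\Big)_+~.
\]
For $i\ne i'$, the variable $\sqrt d\sum_{j\le b}|X_{ij}-X_{i'j}|$ has mean $2b/\sqrt\pi$, and it is a $\sqrt{2b}$-Lipschitz function of standard Gaussians. It is therefore at most $b/2$ with probability at most $e^{-b/11}\le n^{-3}$. If this happens for no pair, the summands have disjoint supports. Then $f$ is their maximum, it interpolates, and its Lipschitz constant is at most $\frac{4\sqrt d}b\sqrt b$.\qed

\paragraph{Proof of Claim~\ref{cl:orthants}.}
Let $\tau=(nd)^{-2}$, and let $O_i$ be the set of points whose first $b$ coordinates have the same signs as those of $X_i$. Except with probability $n^22^{-b}+2nb\tau\sqrt d\le3/n$, the sets $O_i$ are distinct and $|X_{ij}|\ge2\tau$ for all $i$ and all $j\le b$. Define
\[
\mathrm{code}(x)=\sum_{j\le b}2^j\big((x_j/\tau)_+-(x_j/\tau-1)_+\big),\qquad\mathrm{gate}(x)=\sum_{j\le b}(2-|x_j|/\tau)_+~,
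\]
\[
f(x)=\Big(\sum_{i=1}^nY_i\big(1-|\mathrm{code}(x)-\mathrm{code}(X_i)|\big)_+-\mathrm{gate}(x)\Big)_+~.
\]
This is a ReLU network of depth $4$ with $O(n+b)$ parameters. The codes of the $X_i$ are distinct even integers, so the sum over $i$ lies in $[0,1]$. If $|x_j|\le\tau$ for some $j\le b$, then $\mathrm{gate}(x)\ge1$ and $f(x)=0$. Otherwise $\mathrm{code}(x)$ is an even integer that identifies the first $b$ signs of $x$. It follows that
\[
f=(Y_i-\mathrm{gate})_+\ \text{ on }O_i,\qquad f=0\ \text{ outside }\textstyle\bigcup_iO_i~.
\]
In particular, $f$ interpolates and $\Lip(f)\le\sqrt b/\tau\le n^2d^3$. Choosing the $n$ sign patterns and rounding the $n$ heights gives the stated cover.

For a fresh $X\sim\mu$, the variable $d\cdot\rho(X,O_i)^2$ is distributed as $\sum_{j\le b}(g_j)_+^2$, with independent standard Gaussians $g_j$. Since $\E e^{-(g_1)_+^2}=\frac12+\frac1{2\sqrt3}\le e^{-0.23}$, this sum is at most $b/10$ with probability at most $e^{-b/8}$. So, outside an event of probability $ne^{-b/8}\le n^{-2}d^{-3}$, the function $f$ vanishes within distance $\sqrt{b/(10d)}$ of $X$. In that case $\Lambda_f^\beta(X)\le(10d/b)^{\beta/2}$. In every case $\Lambda_f^\beta(X)\le\Lip(f)^\beta\le n^2d^3$, because $f$ takes values in $[0,1]$. Hence $\overline\Lambda_f^\beta(\mu)\le(10d/b)^{\beta/2}+1\le5(d/b)^{\beta/2}$.\qed

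\section{Discussion}

Average smoothness can be far smaller than worst-case smoothness for a given function. Our results show that, for fitting noise in high dimension, it is nevertheless just as expensive to obtain unless the model uses very precise weights. Constant average slope requires about $nd$ bits at test points. For ReLU networks of bounded depth, it requires about $nd$ parameters at training points, however many bits each of them holds.

Several questions remain. Theorem~\ref{thm:ridge} falls short of the exact conjecture by a factor $\sqrt{\log(nd)}$, which enters through Proposition~\ref{prop:poly}, and it concerns the worst-case slope only. We do not know the right dependence on the depth in Theorem~\ref{thm:train}, and our proof does not cover deep networks with transcendental activations. Finally, Claim~\ref{cl:orthants} uses depth $4$. It is open whether a ReLU network with a single hidden layer can use large weights to escape the law at test points.

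\end{document}
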